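# Exact Convergence Thresholds for Price Rules with Memory in Resource Sharing with Coupled Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider with a coupled convex cost can steer users toward the welfare optimum by charging each user a smoothed version of its past marginal costs. We determine how much coupling such an iteration tolerates on smooth convex problems, when rounds are synchronous and all users are subject to the same time-invariant rule. Coupling is measured by the pointwise ratio $\kappa$ of the curvature of the cost to that of the utilities. For every linear rule with geometrically decaying weights, a scalar recursion gives the exact threshold. Below it, the iteration converges globally for any number of users. Above it, there is a periodic trajectory on an instance with identical exponential demand curves. We also prove a lower bound for nonlinear rules that depend continuously, with fading memory, on a user's own marginal costs. If such a rule always converges at ratio $\kappa$, it passes on at most a fraction $j/\kappa$ of a small cost reduction in $j$ rounds. Consequently, the best threshold with a window of $m$ rounds is exactly $m$, attained by the moving average, whereas linearization predicts about $4m^2/\pi^2$. The same results hold when users bid marginal utilities and the ratio is reversed.**

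***Index Terms*—Resource sharing, coupled objective, pricing, fixed-point iteration, relative smoothness, absolute stability, maximum principle, lower bound.**

## I. Introduction

In many shared systems, user $i$ draws a private utility $U_i(x_i)$ from its allocation, while the provider pays a cost $C(x_1,\ldots,x_n)$ that cannot be split among users. Niu and Li [1] proposed a simple way to maximize $\sum_iU_i(x_i)-C(x)$. Users respond selfishly to their prices, and the provider moves each price a fraction $\gamma$ of the way toward that user's marginal cost. In a companion bidding algorithm, the two sides exchange roles. The pricing algorithm works when the cost is less curved than the utilities, and the experiments in [1] show that inertia, meaning $\gamma<1$, enlarges the range of problems on which it converges.

Inertia is only one way to use the past. A provider could also use a moving average, momentum, extrapolation or a running median, and its measurements may arrive late. Linearization suggests that the choice matters greatly. With well-chosen weights on the last $m$ marginal costs, the optimum remains locally stable for curvature ratios up to about $4m^2/\pi^2$ [2], [3]. However, a provider that does not know the utilities cannot start near the optimum, so it needs a global guarantee.

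In this paper, we determine how far fixed-point pricing can be improved by changing the rule. We consider synchronous rounds and one time-invariant rule, applied separately to each user's marginal costs. The threshold of a rule is the supremum of the curvature ratios at which it converges on every smooth convex instance, for any number of users and any initial state.

We make three contributions. *First,* we find the threshold of every linear rule with geometrically decaying weights, which may have either sign (Theorem 1). Apart from the critical value itself, the rule converges on all instances exactly when it can never price a single test user with linear demand out of the market. *Second,* we prove a sharp limit on the response speed of all continuous rules with fading memory, linear or not (Theorem 8). With a window of $m$ rounds and a latency of $d$ rounds, the best threshold is exactly $\lfloor m/d\rfloor$. *Third,* we evaluate the test on familiar rules. For example, Nesterov's momentum, applied to prices and tuned for ratio $\kappa$, always converges at that ratio if $\kappa<3$ and can cycle if $\kappa>3$.

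Sec. II reviews earlier work, and Sec. III defines the model. Sec. IV states the exact test, which is proved in Sec. V. Sec. VI treats nonlinear rules, Sec. VII works through examples, and Sec. VIII lists open questions.

## II. Related Work

The algorithms of [1] were introduced as faster alternatives to consistency pricing [4]. That paper gives sufficient contraction conditions for pricing with $\gamma=1$ and for bidding without constraints. It leaves pricing with $\gamma<1$ and constrained bidding unanalyzed. Our results cover both for synchronous execution, although the conditions of [1] also allow arbitrary asynchrony and ours do not. For one user, the inertia rule is the cobweb process with adaptive expectations [5].

A pointwise comparison of Hessians is known as *relative smoothness* [6]–[8]. The inertia rule is a form of mirror descent (see [9] for the underlying duality), and the standard step size condition becomes $\gamma\le1/(1+\kappa)$. Dragomir *et al.* [10] proved that relatively smooth optimization cannot be accelerated in general. Aguirre and Ostrovskii [11] proved this for the entropy kernel. These finite-horizon lower bounds are the closest precedents for our negative results, and our examples also exploit the large variation in the curvature of entropy. Those bounds do not determine the ratio at which a given method stops converging.

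Convergence of a fixed linear method over a class of functions is a problem of *absolute stability*. Zames–Falb multipliers [12] give sufficient conditions, and Lessard *et al.* [13] applied them to optimization. Quadratic constraints have also been used for mirror descent under Euclidean curvature bounds [14]. In the other direction, cycles have been used to refute convergence of the heavy-ball method [13], [15]. Our certificate has the sign pattern of a Zames–Falb multiplier, and our cycles are rotationally symmetric, as in [15]. We show that under a pointwise curvature ratio, certificates and cycles meet at one threshold for every linear rule. We know of no earlier criterion of this kind.

Finally, Dmitrishin *et al.* [2], [3] used Fejér polynomials to find optimal finite averaging rules for *local* stability. Theorem 8 solves the corresponding global problem for resource sharing.

## III. The Sharing Problem and Price Rules

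An *instance* is a problem

$$\text{maximize}\quad \sum_{i=1}^nU_i(x_i)-C(x)\quad\text{subject to}\quad x\in X=\prod_{i=1}^n[l_i,u_i],\tag{1}$$

where $l_i<u_i$, each $U_i$ is concave, and $C$ is convex. As in [1], these functions are twice continuously differentiable and increasing in each variable.

### A. Pricing, Bidding and the Curvature Ratio

In round $t\ge0$, a price vector $p^t$ produces an allocation $x^t$ and a vector of *marginals* $g^t$ through one of two schemes:

$$\begin{aligned}\text{Pricing:}\quad&x^t=\arg\max_{x\in X}\ \textstyle\sum_iU_i(x_i)-(p^t)^{\mathsf T}x,&&g^t=\nabla C(x^t);\\ \text{Bidding:}\quad&x^t=\arg\max_{x\in X}\ (p^t)^{\mathsf T}x-C(x),&&g_i^t=U_i'(x_i^t).\end{aligned}$$

For pricing, put $h=-\sum_iU_i$ and $f=C$. For bidding, exchange these definitions. We assume that $h$ is strictly convex, so that $x^t$ and the optimum $x^*$ are unique. The instance has *curvature ratio at most* $\kappa$ if

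$$\nabla^2f(x)\preceq\kappa\nabla^2h(x),\quad\forall x\in X.\tag{2}$$

Both Hessians are evaluated at the same point, and (2) does not depend on the units of any user's resource. The contraction condition in Proposition 3 of [1] implies (2) with some $\kappa<1$, by diagonal dominance.

### B. Price Rules

A *rule* is a real function $\Phi$ on bounded sequences, which sets

$$p_i^t=\Phi(g_i^{t-1},g_i^{t-2},\ldots).\tag{3}$$

The initial state is an arbitrary bounded sequence $(g^t)_{t<0}$. We impose two requirements.

* *Consistency:* $\Phi(G,G,\ldots)=G$ for every $G$.
* *Fading memory* [16]: $\Phi$ is continuous on each set $[-B,B]^{\mathbb N}$ in the product topology.

A rule has *window* $m$ if it depends only on its first $m$ arguments. It has *latency* $d\ge1$ if it ignores its first $d-1$ arguments, so every rule has latency 1. We call a rule *linear* if

$$p^t=\sum_{k\ge1}a_kg^{t-k},\qquad\sum_{k\ge1}a_k=1,\qquad a_k=O(\sigma^k)\tag{4}$$

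for some $\sigma\in(0,1)$. This includes every consistent, stable linear filter with a finite-dimensional state. Both algorithms of [1] use $a_k=\gamma(1-\gamma)^{k-1}$.

Fix a scheme. A rule *converges at* $\kappa$ if $x^t\to x^*$ for every $n$, every instance satisfying (2), and every initial state. Its *threshold* $\kappa^*$ is the supremum of such $\kappa\ge0$.

## IV. An Exact Test for Linear Rules

Write $z^+=\max(z,0)$. Given a linear rule and $\kappa>0$, define for $k=1,2,\ldots$

$$r_k=a_k-\sum_{j=1}^{k-1}\pi_ja_{k-j},\qquad\pi_k=\kappa\,r_k^+,\tag{5}$$

and let $\Pi(\kappa)=\sum_{k\ge1}\pi_k\in[0,\infty]$.

**Theorem 1.** *A linear rule has the same threshold $\kappa^*\in(0,\infty)$ for pricing and for bidding. Moreover:*

1. *If $0<\kappa<\kappa^*$, then $\Pi(\kappa)<1$ and the rule converges at $\kappa$. If all weights are nonnegative, the welfare gap is $O(\omega^t)$, where $\omega<1$ depends only on the rule and $\kappa$.*
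2. *If $\kappa>\kappa^*$, then $\Pi(\kappa)>1$, and each scheme has a $C^\infty$ instance satisfying (2) with a nonconstant periodic trajectory. In the pricing instance, all users have the same exponential demand curve.*

In particular, any solution of $\Pi(\kappa)=1$ is the threshold.

### A. Interpretation via a Single User

Extend $a$, $r$ and $\pi$ by zero to $k\le0$, and let $*$ denote convolution on $\mathbb Z$. Consider one user whose demand at price $p$ is $y=1-p$. In each round, an adversary chooses a marginal cost $w_t$ between $0$ and $\kappa y_t$. The rule posts the price $(a*w)_t$, starting from zero. The adversary wins if the price ever exceeds 1.

Formally, call a finitely supported sequence $w\ge0$ *$\kappa$-admissible* if $y=1-a*w$ satisfies

$$w_t\le\kappa y_t\quad\text{whenever }w_t>0.\tag{6}$$

Call $\kappa$ *safe* if $y\ge0$ for every $\kappa$-admissible $w$. Equivalently, whenever $w/\kappa+a*w$ is at most 1 on the support of $w$, it is at most 1 everywhere. In potential theory, this property of a kernel is Frostman's maximum principle [17]. A $\kappa$-admissible sequence stays admissible when $\kappa$ increases, so every positive number below a safe one is safe.

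**Lemma 2.** *A value $\kappa>0$ is safe if and only if $\Pi(\kappa)\le1$. If $\kappa_1$ is safe, then $\Pi(\kappa)<1$ for all $0<\kappa<\kappa_1$.*

The proof is in the appendix. Together with Theorem 1, the lemma has the following consequences.

**Corollary 3.** *Every linear rule satisfies $a_k\le1/\kappa^*$ for all $k$. If $a_1\ge a_2\ge\cdots$, then $\kappa^*=1/a_1$. For any integer $d\ge1$, moving each weight $a_k$ from lag $k$ to lag $dk$ leaves $\kappa^*$ unchanged.*

*Proof:* The sequence equal to $\kappa$ at time 0 and zero elsewhere is admissible. Thus $\kappa a_k\le1$ for every safe $\kappa$, and hence for every $\kappa<\kappa^*$.

For nonincreasing weights and $w\ge0$, we have

$$y_{t+1}=1-a_1w_t-\sum_{k\ge1}a_{k+1}w_{t-k}\ge y_t-a_1w_t.$$

Induction on $t$ shows that $1/a_1$ is safe.

Finally, stretching the lags by $d$ stretches $r$ and $\pi$ in the same way, which preserves $\Pi$. ∎

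### B. Differences from Linearization

At an interior optimum with $\nabla^2h\succ0$, the linearized iteration splits into scalar modes, one for each eigenvalue $\theta\in[0,\kappa]$ of $\nabla^2f\,(\nabla^2h)^{-1}$. A mode is stable if $1+\theta\sum_ka_k\zeta^k$ has no zero with $|\zeta|\le1$. The *local threshold* is the supremum of the $\kappa$ for which all $\theta\in[0,\kappa]$ are stable.

Among linear rules with window $m$, the supremum of the local threshold is $\cot^2\frac{\pi}{2(m+1)}$ [2], [3]. We use this result only for comparison. By Corollary 3, all these rules have $\kappa^*\le m$, so linearization can overestimate the threshold by an arbitrarily large factor.

## V. Convergence Analysis

### A. Convergence below the Threshold

We need two facts about bounded sequences $y,w$ on $\mathbb Z$. Since $r=a-\pi*a$, whenever $\Pi(\kappa)<\infty$ we have

$$(y+a*w)-\pi*(y+a*w)=y-\pi*y+r*w.\tag{7}$$

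If $0\le w\le\kappa y$, then $r*w\le\pi*y$ by (5), and (7) is at most $y$. The second fact lets us handle negative weights.

**Lemma 4.** *There is a $\rho\in(0,1)$, depending only on the rule, such that all bounded $y,w\ge0$ satisfy*

$$y_T\le\sum_{t\in\mathbb Z}\rho^{|t-T|}(y+a*w)_t,\quad\forall T.$$

*Proof:* The coefficient of $w_s$ on the right is

$$\sum_ka_k\rho^{|s+k-T|}\ge\rho^{|s-T|}\sum_k\big(a_k^+\rho^k-(-a_k)^+\rho^{-k}\big).$$

By (4), the last sum tends to 1 as $\rho\uparrow1$. Choose $\rho$ so that it is nonnegative. ∎

**Proposition 5.** *If $\Pi(\kappa)<1$, then the rule converges at $\kappa$ in both schemes. If also $a\ge0$, the welfare gap decays geometrically as stated in Theorem 1.*

*Proof:* For bidding, change the signs of $p^t$ and $g^t$. Both schemes then read

$$x^t=\arg\min_{x\in X}\ h(x)+(p^t)^{\mathsf T}x,\qquad p^t=\sum_{k=1}^ta_k\nabla f(x^{t-k})+e^t,$$

where $e^t=O(\sigma^t)$ comes from the initial state. Put $F=f+h$ and $\Pi=\Pi(\kappa)$. The welfare gap is $\Delta_t=F(x^t)-F(x^*)$.

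For $z\in X$ and $t\ge0$, define

$$\begin{aligned}Y_t(z)&=h(z)-h(x^t)+(p^t)^{\mathsf T}(z-x^t),\\ W_t(z)&=f(z)-f(x^t)-\nabla f(x^t)^{\mathsf T}(z-x^t),\end{aligned}$$

and set both to zero for $t<0$. These quantities are uniformly bounded. Optimality of $x^t$ gives $(\nabla h(x^t)+p^t)^{\mathsf T}(z-x^t)\ge0$. Since $f$ and $\kappa h-f$ are convex,

$$0\le W_t(z)\le\kappa\big[h(z)-h(x^t)-\nabla h(x^t)^{\mathsf T}(z-x^t)\big]\le\kappa Y_t(z).\tag{8}$$

Let $L_t(z)=Y_t(z)+(a*W(z))_t$ and $\lambda_t=L_t(x^*)$. As in the lower models used for dual averaging [18], the terms $\nabla f(x^{t-k})^{\mathsf T}z$ cancel. Up to a term independent of $z$, what remains for $t\ge0$ is $h(z)+(\sum_{k\le t}a_k)f(z)+(e^t)^{\mathsf T}z$. Hence, uniformly in $z$,

$$L_t(z)=\lambda_t+F(z)-F(x^*)+O(\sigma^t),\quad t\ge0.\tag{9}$$

By (7) and (8), $L_t(z)-\sum_{k=1}^t\pi_kL_{t-k}(z)\le Y_t(z)$. Take $z=x^t$, for which the right side vanishes. Substituting (9) gives

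$$\lambda_t+(1-\Pi)\Delta_t\le(\pi*\lambda)_t+\epsilon_t,\tag{10}$$

where $\epsilon_t=O(\sigma^t+\sum_{k\le t}\pi_k\sigma^{t-k})\to0$.

Let $\Lambda=\limsup_t\lambda_t$, which is finite. Since $\Delta_t\ge0$, (10) and Fatou's lemma give $\Lambda\le\Pi\Lambda$, so $\Lambda\le0$. Lemma 4 yields

$$0\le Y_T(x^*)\le\sum_t\rho^{|t-T|}\lambda_t,$$

and the upper limit of the right side is at most zero. Thus $Y_t(x^*)\to0$. By (8), also $W_t(x^*)\to0$, and therefore $\lambda_t\to0$. Now (10) gives $\Delta_t\to0$. Compactness and uniqueness of the optimum imply $x^t\to x^*$.

If $a\ge0$, then $\lambda\ge0$ and $\pi\le\kappa a$. Choose $\omega\in(\sigma,1)$ with $\sum_k\pi_k\omega^{-k}<1$. Then $\epsilon_t=O(\omega^t)$. Induction in (10) gives $\lambda_t=O(\omega^t)$, and hence $\Delta_t=O(\omega^t)$. ∎

### B. Cycles above the Threshold

The adversary of Sec. IV-A changes the slope of the marginal cost over time, which a fixed cost function must now imitate. We place $N$ users on a ring and give them the same periodic behavior, each one round behind its predecessor. The set of users with large demand identifies the current round. The cost function reads this set and adjusts the slopes seen by the others, whose demands are so small that the adjustment adds little relative curvature.

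Let $E(\xi)=\sum_i(\xi_i\log\xi_i-\xi_i)$, so that $\nabla^2E=\operatorname{diag}(1/\xi_i)$. The following lemma supplies the cost function, and is proved in the appendix.

**Lemma 6.** *Let $y,w:\mathbb Z_N\to[0,\infty)$ satisfy $\alpha y\le w\le\beta y$, where $0<\eta<\alpha\le\beta$. Suppose that the zero set of $y$ has $N$ distinct translates. Put $\xi_i^t=\exp(-Ry_{t-i})$. For all large $R$, there is a $C^\infty$ function $\Psi$ on $(0,\infty)^N$ with*

$$\partial_i\Psi(\xi^t)=-Rw_{t-i},\quad\forall i,t,\tag{11}$$

*such that, on $(0,2]^N$ and with $K$ independent of $R$,*

$$(\alpha-\eta)\nabla^2E\preceq\nabla^2\Psi\preceq(\beta+\eta)\nabla^2E,\tag{12}$$

$$-(\beta+\eta)\log(2/\xi_i)-K\le\partial_i\Psi(\xi)\le K.\tag{13}$$

We next show that one excessive response to a temporary drop in the marginals produces a cycle. The rule need not be linear.

**Proposition 7.** *Let $\Phi$ be any rule, let $\kappa,G>0$, and let $v\ge0$ be a finitely supported sequence. Put*

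$$q_t=\Phi(G-v_{t-1},G-v_{t-2},\ldots),\qquad P=\inf_tq_t.$$

*Suppose that*

$$P<G,\quad\text{and}\quad v_t<\kappa(q_t-P)\ \text{ whenever }v_t>0,\tag{14}$$

$$P>0,\quad\text{and}\quad\kappa\,(\sup_tq_t-P)<G.\tag{15}$$

*Then each scheme has a $C^\infty$ instance satisfying (2) with a nonconstant periodic trajectory. In the pricing instance, all users have the same exponential demand curve.*

Condition (15) serves only to make the utilities and the cost increasing.

*Proof:* Shift time so that $v_t=0$ for $t<0$. By consistency and fading memory, $q_t=G$ for $t\le0$ and $q_t\to G$. Choose $\kappa'\in(0,\kappa)$ and $\epsilon\in(0,P)$ such that

* $v_t\le\kappa'(q_t-P-2\epsilon)$ on the support of $v$;
* $P+2\epsilon<G$;
* $\bar y:=\sup_tq_t-P+2\epsilon<G/\kappa$.

Choose $\ell\ge1$ such that $v_t=0$ and $q_t>P+2\epsilon$ for all $t>\ell$. The infimum $P$ is then attained in $[0,\ell]$.

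*Step 1: periodic data.* The rule is uniformly continuous on the compact space $[G-\max v-1,G]^{\mathbb N}$. Hence there are $J$ and $\zeta\in(0,1]$ such that two histories in this space give prices within $\epsilon$ whenever their first $J$ entries differ by at most $\zeta$. Fix

$$N>\max(2\ell,\ \ell+J).\tag{16}$$

Let $\tilde v$ be the $N$-periodic sequence equal to $v$ on $[0,N)$. Let $\mathcal Q$ be the cube of $N$-periodic sequences $w$ with $\tilde v\le w\le\tilde v+\zeta$. For $w\in\mathcal Q$, put

$$p_t(w)=\Phi(G-w_{t-1},G-w_{t-2},\ldots),\qquad y_t(w)=p_t(w)-\min_sp_s(w).$$

By (16), $\tilde v=v$ on $[-J,N)$. Therefore, for $0\le t<N$,

$$|p_t(w)-q_t|\le\epsilon,\qquad|y_t(w)-(q_t-P)|\le2\epsilon.\tag{17}$$

Choose $\alpha>0$ with $\alpha\bar y\le\zeta$ and $\beta:=\kappa'+\alpha<\kappa$. The continuous map $w\mapsto\tilde v+\alpha y(w)$ sends $\mathcal Q$ into itself, so it has a fixed point $w$ by Brouwer's theorem. Write $y=y(w)$ and $P'=\min_tp_t(w)$. From (17),

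$$\alpha y\le w\le\beta y,\qquad P'>0,\qquad\kappa\max y<G.\tag{18}$$

Also by (17), the zero set of $y$ in $\mathbb Z_N$ is a nonempty subset of $\{0,\ldots,\ell\}$. It has exactly one cyclic gap longer than $N/2$, so its $N$ translates are distinct.

It remains to realize the marginals $g_i^t=G-w_{t-i}$ and the prices $p_i^t=P'+y_{t-i}$, which satisfy (3) for all $t\in\mathbb Z$.

*Step 2: pricing.* Apply Lemma 6 with $\eta<\min(\alpha,\kappa-\beta)$. On the box $[\frac12e^{-R\max y},2]^N$, define

$$U_i(x_i)=P'x_i-\frac{x_i\log x_i-x_i}{R},\qquad C(x)=G\sum_ix_i+\frac{\Psi(x)}R.$$

By (12), $C$ is convex and (2) holds. By (13) and (18), all these functions are increasing when $R$ is large. The demand at price $p$ is $e^{-R(p-P')}$, clipped to the box. Thus the prices $p_i^t$ induce $x^t=\xi^t$, and (11) gives $\partial_iC(x^t)=g_i^t$. This trajectory is periodic, and it is nonconstant because $y$ is nonconstant.

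*Step 3: bidding.* We have $w/\beta\le y\le w/\alpha$, and $w$ has the same zero set as $y$. Apply Lemma 6 with the roles of $y$ and $w$ exchanged and with $\eta<1/\beta-1/\kappa$. Now $\xi_i^t=e^{-Rw_{t-i}}$, $\partial_i\Psi(\xi^t)=-Ry_{t-i}$, and $\kappa\nabla^2\Psi\succeq\nabla^2E$. Use the variables $x_i=3-\xi_i$, where $\xi\in[\frac12e^{-R\max w},2]^N$, and define

$$U_i(x_i)=Gx_i-\frac{\xi_i\log\xi_i-\xi_i}R,\qquad C(x)=P'\sum_ix_i+\frac{\Psi(\xi)}R.$$

Again (2) holds, and (13) and (18) make the functions increasing for large $R$. At the interior points $x_i^t=3-\xi_i^t$, we have $\partial_iC(x^t)=p_i^t$ and $U_i'(x_i^t)=g_i^t$, as required. ∎

*Proof of Theorem 1:* Let $\kappa_s$ be the supremum of the safe values. The admissible sequence equal to $\kappa$ at a single time shows that a safe $\kappa$ has $\kappa a_k\le1$ for all $k$, so $\kappa_s<\infty$. With $A=\sum_k|a_k|$, the partial sums $\Pi_T=\sum_{k\le T}\pi_k$ satisfy $\Pi_T\le\kappa A(1+\Pi_T)$. Hence $\Pi(1/(2A))\le1$, and $\kappa_s>0$ by Lemma 2.

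If $0<\kappa<\kappa_s$, Lemma 2 gives $\Pi(\kappa)<1$, and Proposition 5 applies.

If $\kappa>\kappa_s$, then $\Pi(\kappa)>1$, and some $\kappa$-admissible $v$ has $c:=\sup_t(a*v)_t>1$. In Proposition 7, $q=G-a*v$ and $P=G-c$. On the support of $v$,

$$v_t\le\kappa\big(1-(a*v)_t\big)<\kappa\big(c-(a*v)_t\big)=\kappa(q_t-P).$$

Thus (14) holds, and (15) holds for large $G$. Both schemes therefore have a cycle, and $\kappa^*=\kappa_s$ for both. ∎

### C. Discussions

The proof of Proposition 5 uses neither separability nor monotonicity, and it works on any compact convex set. It therefore applies to an objective $F$ that is $L$-smooth and $\mu$-strongly convex relative to a strictly convex $C^2$ kernel $h_0$ on such a set. One takes $h=\mu h_0$, $f=F-h$ and $\kappa=L/\mu-1$. At interior points $-p^t=\nabla h(x^t)$, so (4) is a time-invariant linear method in the mirror variable. Our pricing examples use a multiple of the entropy, plus a linear term, as $h$. Entropy is thus a worst-case kernel for the convergence of every such method.

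## VI. Extension to Nonlinear Rules

One might hope to do better with a median or a clipped average, which reacts little to an isolated outlier. We show that no rule in our class avoids the tradeoff between speed and robustness.

Suppose that a user's marginal has always been $G$ and then drops to $G-D$. After $j$ rounds, the fraction of the drop passed on to the price is

$$s_j=\frac{G-\Phi(\overbrace{G-D,\ldots,G-D}^{j},G,G,\ldots)}{D}.$$

For a linear rule, $s_j=a_1+\cdots+a_j$.

**Theorem 8.** *Fix either scheme, and let $\Phi$ be a rule with latency $d$, not necessarily linear.*

1. *If $\Phi$ converges at $\kappa>0$, then for each $G>0$ there is a $D_0>0$ such that*

$$s_j\le\frac{\lfloor j/d\rfloor}{\kappa},\quad\forall j\ge0,\ \forall D\in(0,D_0].\tag{19}$$

2. *If $\Phi$ has window $m\ge d$, then for every $\kappa>\lfloor m/d\rfloor$ it has a nonconstant periodic trajectory on an instance with $4m$ users satisfying (2).*
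3. *The equal-weight average of the marginals at lags $d,2d,\ldots,\lfloor m/d\rfloor d$ has $\kappa^*=\lfloor m/d\rfloor$, and $s_j=\lfloor j/d\rfloor/\kappa^*$ for all $j\le m$.*

*Proof:* Choose $D_0$ so that every history with entries in $[G-D_0,G]$ gives a price within $\min(G/2,G/(3\kappa))$ of $G$. Then (15) holds whenever $0\le v\le D_0$.

Fix $D\in(0,D_0]$, and let $S_j=\max_{0\le i\le j}s_i$. By latency and consistency, $S_j=0$ for $j<d$. Suppose that for some $j\ge0$,

$$S_{j+d}>S_j+1/\kappa.\tag{20}$$

Take $v_t=D$ for $0\le t\le j$, and $v_t=0$ otherwise. Through time $j+d$, the rule cannot see that the drop has ended. Thus $q_t=G-Ds_t$ for $0\le t\le j+d$. It follows that $P\le G-DS_{j+d}<G$. On the support of $v$,

$$q_t-P\ge D(S_{j+d}-S_j)>D/\kappa.$$

This is (14), so Proposition 7 gives a cycle. If the rule converges at $\kappa$, then (20) fails for every $j$, and induction gives (19).

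For part 2, consistency gives $s_m=1>\lfloor m/d\rfloor/\kappa$, so (20) holds for some $j\le m-d$. The resulting response has $q_t=G$ for $t\ge2m$. In the proof of Proposition 7 we may therefore take $\ell=2m-1$ and $J=m$, and $N=4m$ satisfies (16).

Part 3 follows from Corollary 3 and the formula for $s_j$. ∎

For $d=1$, the moving average is the only linear rule with window $m$ and threshold $m$. Indeed, Corollary 3 forces each of the $m$ weights to be at most $1/m$.

## VII. Inertia, Latency and Momentum: a Case Study

Table I compares local and global thresholds. The local values in the first four rows follow from the root conditions for polynomials of degree one or two.

**TABLE I. Local and global thresholds**

| Rule | Local threshold | Global threshold $\kappa^*$ |
|---|---|---|
| Inertia $\gamma\in(0,1]$ | $2/\gamma-1$ | $1/\gamma$ |
| Inertia $\gamma\in[1/4,1]$, latency 2 | $1/\gamma$ | $1/(\gamma(2-\gamma))$ |
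| Weights $(b,1-b)$, $0\le b\le1/2$ | $1/(1-b)$ | $2/(1+\sqrt{1-4b^2})$ |
| Extrapolation, weights $(2,-1)$ | $1/3$ | $1/3$ |
| Supremum over linear rules with window $m$ | $\cot^2\frac{\pi}{2(m+1)}$ | $m$ |

### A. Inertia and Short Filters

The global values in the first and last rows follow from Corollary 3. For the other rows, it suffices to check that $\Pi(\kappa)=1$ at the stated value.

With latency 2, the weights are $a_k=\gamma(1-\gamma)^{k-2}$ for $k\ge2$. Then $r_1=0$, $r_2=\gamma$, and $r_{k+1}=(1-\gamma)r_k-\gamma\pi_{k-1}$ for $k\ge2$. At the stated value, $\kappa\gamma\ge(1-\gamma)^2$, so $r_k\le0$ for $k\ge4$. Hence $\Pi=\kappa\gamma(2-\gamma)=1$. For the choice $\gamma=1/2$ used in [1], one extra round of latency lowers the threshold from 2 to $4/3$.

For the weights $(b,1-b)$ and $\kappa\le2$, we have $\pi_1=\kappa b$ and $\pi_2=\kappa(1-b-\kappa b^2)$, and all later terms vanish. Thus $\Pi=\kappa-\kappa^2b^2$.

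For extrapolation, $\pi_{2j-1}=2\kappa^j$ and $\pi_{2j}=0$. Thus $\Pi=2\kappa/(1-\kappa)$ for $\kappa<1$.

### B. Momentum

Given a target ratio $\kappa_0>0$, put $Q=1+\kappa_0$. Nesterov's constant-momentum method [19], applied to prices, is

$$z^{t+1}=p^t+\frac{g^t-p^t}{Q},\qquad p^{t+1}=z^{t+1}+\frac{\sqrt Q-1}{\sqrt Q+1}\,(z^{t+1}-z^t).$$

With $b=1-1/\sqrt Q$, eliminating $z$ gives $1+\kappa_0\sum_ka_k\zeta^k=(1-b\zeta)^{-2}$. Hence $a_k=(k+1)b^k/\kappa_0$.

Corollary 3 gives $\kappa^*\le\kappa_0/(2b)$. Equality holds when $b\le2/3$, because the weights are then nonincreasing. Since $b=1/2$ corresponds to $\kappa_0=3$, the method converges at its target ratio if $\kappa_0<3$ and can cycle if $\kappa_0>3$. For large $\kappa_0$, taking $k=\lceil\sqrt Q\rceil$ in Corollary 3 gives $\kappa^*=O(\sqrt{\kappa_0})$.

## VIII. Concluding Remarks

For synchronous pricing or bidding with a common linear rule, we have reduced global convergence to the scalar recursion (5), except at the threshold itself. For continuous rules with fading memory, we have shown that the response to a small drop in the marginals is limited to a fraction $j/\kappa$ after $j$ rounds, and that the moving average is optimal for its window.

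Several questions remain. Our cycles use a chosen initial state and a number of users that depends on the rule and on $\kappa$. We have not determined the threshold for a fixed number of users. The lower bound also does not cover rules that use observed demands, combine the marginals of different users, or change their gain permanently.

## Appendix A: Proofs

**Proof of Lemma 2:** Suppose first that $\Pi(\kappa)\le1$. Let $w$ be $\kappa$-admissible, and put $y=1-a*w$. Identity (7) becomes

$$y_t=1-\Pi(\kappa)+(\pi*y)_t-(r*w)_t.\tag{21}$$

We have $y_t=1$ for all sufficiently negative $t$. If $y_s\ge0$ for all $s<t$, then $0\le w_s\le\kappa y_s$ for those $s$, and (21) gives $y_t\ge0$. Thus $\kappa$ is safe.

Conversely, let $\kappa$ be safe, and fix $T\ge1$. Set $w_t=0$ outside $[0,T)$. For $t=0,\ldots,T-1$ in turn, set $w_t=\kappa y_t$ if $r_{T-t}>0$, and $w_t=0$ otherwise. Here $y_t=1-(a*w)_t$ depends only on earlier entries. Inductively, those entries form an admissible sequence, so $y_t\ge0$. Hence $w$ is admissible. Using $a=r+\pi*a$,

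$$1-y_T=\sum_{k=1}^Tr_kw_{T-k}+\sum_{k=1}^T\pi_k(1-y_{T-k})=\sum_{k=1}^T\pi_k.\tag{22}$$

Since $y_T\ge0$ and $T$ is arbitrary, $\Pi(\kappa)\le1$.

Finally, let $\kappa_1$ be safe and $0<\kappa<\kappa_1$. By (22), it suffices to bound $y_t$ below by a positive constant, uniformly over $t$ and over $\kappa$-admissible $w$. From now on, let $r$ and $\pi$ be the sequences (5) for $\kappa_1$, and put $\nu=1-\kappa/\kappa_1$.

Since $\kappa$ is safe, $0\le w\le\kappa y$, and hence $r*w\le(\kappa/\kappa_1)\,\pi*y$. Identity (21) for $\kappa_1$ gives $y\ge\nu\,\pi*y$. Iterating,

$$\pi^{*j}*y\le\nu^{-j}y,\quad j\ge1,$$

where $\pi^{*j}$ is the $j$-fold convolution, which vanishes at lags below $j$. Iterating $a=r+\pi*a$ and using $r\le\pi/\kappa_1$ gives

$$a_k\le\frac1{\kappa_1}\sum_{j=1}^k(\pi^{*j})_k.$$

Consequently, for every $J\ge1$,

$$\sum_{k=1}^Ja_kw_{t-k}\le\sum_{j=1}^J(\pi^{*j}*y)_t\le J\nu^{-J}y_t.$$

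By Lemma 4, $y\le B:=(1+\rho)/(1-\rho)$. Choose $J$ with $\kappa B\sum_{k>J}|a_k|\le1/2$. Then $1-y_t\le J\nu^{-J}y_t+1/2$, so $y_t\ge1/(2+2J\nu^{-J})$. This bound depends on neither $w$ nor $t$. ∎

**Proof of Lemma 6:** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. Let $Z_t=\{i:y_{t-i}=0\}$, and put

$$\psi_t(\xi)=\prod_{i\in Z_t}\big(1-\chi(\xi_i)\big)\prod_{i\notin Z_t}\chi(\xi_i).$$

The sets $Z_t$ are distinct. The $\psi_t$ are therefore distinct terms in the expansion of $\prod_i[\chi(\xi_i)+(1-\chi(\xi_i))]$, and $\sum_t\psi_t\le1$.

For a $\delta\in(0,1/3)$ to be chosen, let $\phi$ be the smooth function on $(0,\infty)$ that vanishes on $[\delta,\infty)$ and satisfies $\phi''(s)=\chi(s/\delta)/s$. Integration gives

$$0\le-\phi'(s)\le\big(\log(\delta/s)\big)^+,\qquad0\le\phi(s)\le\delta,\qquad\sqrt s\,|\phi'(s)|\le\sqrt\delta.\tag{23}$$

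Moreover, $\phi'(s)-\log s$ is constant on $(0,\delta/3]$.

Set $c_k=0$ if $y_k=0$, and otherwise set

$$c_k=\frac{-R(w_k-\alpha y_k)}{\phi'(e^{-Ry_k})}.$$

In the latter case, for fixed $\delta$ and $R\to\infty$, the number $c_k$ is nonnegative and tends to $w_k/y_k-\alpha$. Thus $0\le c_k\le\beta-\alpha+\eta/2\le\beta$ for large $R$. Define

$$\Theta_i=\sum_tc_{t-i}\psi_t,\qquad\Psi(\xi)=\alpha E(\xi)+\sum_i\Theta_i(\xi)\phi(\xi_i).$$

For large $R$, the coordinates of $\xi^t$ equal 1 on $Z_t$ and are below $1/3$ elsewhere. In a neighborhood of $\xi^t$, therefore, $\psi_t=1$ and all other $\psi_s$ vanish. Hence

$$\partial_i\Psi(\xi^t)=\alpha\log\xi_i^t+c_{t-i}\phi'(\xi_i^t)=-Rw_{t-i},$$

which is (11).

With $S=\operatorname{diag}(\sqrt{\xi_i})$, we have $S\,\nabla^2E\,S=I$ and

$$S\,\nabla^2\Psi\,S=\operatorname{diag}\big(\alpha+\Theta_i\,\chi(\xi_i/\delta)\big)+M,$$

where

$$M_{jk}=\sqrt{\xi_j\xi_k}\,\Big[\phi'(\xi_j)\,\partial_k\Theta_j+\phi'(\xi_k)\,\partial_j\Theta_k+\sum_i\phi(\xi_i)\,\partial_j\partial_k\Theta_i\Big].$$

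The entries of the diagonal term lie in $[\alpha,\beta+\eta/2]$. The first and second derivatives of each $\Theta_i$ are bounded in terms of $N$, $\beta$ and $\chi$ alone. By (23), $\|M\|\le K'\sqrt\delta$ on $(0,2]^N$, with $K'$ independent of $\delta$ and $R$. Choose first $\delta$ with $K'\sqrt\delta\le\eta/2$, and then $R$ large. This proves (12).

Lastly,

$$\partial_i\Psi=\alpha\log\xi_i+\Theta_i\,\phi'(\xi_i)+\sum_j\phi(\xi_j)\,\partial_i\Theta_j.$$

The final sum is bounded independently of $R$, and $0\le\Theta_i\le\beta-\alpha+\eta/2$. Together with (23), this gives (13). ∎
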